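# Bilevel Knapsack with Interdiction Constraints Has No Small Monotone Semidefinite Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to attack an interdiction problem is to replace the follower by a convex program whose value can only decrease when more is interdicted. We show that for the bilevel knapsack problem no small program of this kind is always right. For infinitely many $n$ we give follower data with $n$ items such that every monotone semidefinite program that yields only optimal interdictions, for every budget constraint of the leader, has size $2^{n^{\Omega(1)}}$. The bound needs no complexity assumption. It allows arbitrary real coefficients, semidefinite blocks of any order, and $n^{1/5000}$ auxiliary binary variables. It follows from a lower bound on positive semidefinite rank that holds for every positive shift of a matrix, however small. The same bound holds for monotone semidefinite representations of the clique function.

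*Keywords:* knapsack problem; bilevel programming; semidefinite programming; monotone complexity

## 1. Introduction

Interdiction problems are two-round games. A leader spends a budget on removing resources, and a follower then optimizes over what is left. When the follower solves a linear program, duality turns the game into a single mixed-integer program. When the follower has integer variables this is no longer possible directly, and many algorithms rely on a convex substitute for the follower.

The basic example is the bilevel knapsack problem of DeNegre (2011), called DNeg. Caprara et al. (2016) study two substitutes for its follower. The first has one inequality per packing; it is exact and exponentially large. The second is the dual of the follower's continuous relaxation. It is small, and in their experiments it usually returns an optimal interdiction at once, although it fails on a three-item example. They propose the follower's relaxation as a direction for interdiction problems in general.

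This raises the question of whether a better relaxation can be both small and always right. One might add variables, valid inequalities, huge big-$M$ constants or semidefinite constraints. DNeg is $\Sigma_2^p$-complete (Caprara et al. 2014), so an efficiently computable construction would collapse the polynomial hierarchy. We give an unconditional negative answer for all semidefinite substitutes that share one property of the two above: their value is nonincreasing in the leader's variables.

**The literature around monotone formulations.** Knapsack polytopes need exponentially large linear extended formulations (Pokutta and Van Vyve 2013, Göös et al. 2018). Lee et al. (2015) proved the first superpolynomial bounds for semidefinite formulations of explicit polytopes; see also Kothari et al. (2017) and the recent preprint arXiv:2612.35578. These results concern relaxations that respect valid inequalities exactly or within a prescribed margin. A substitute for the follower has to be correct only at binary interdictions. With large coefficients, its margin can be arbitrarily small.

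The same difficulty is known in circuit complexity. Oliveira and Pudlák (2019) introduced monotone linear programs as a model of computation and raised the problem of lower bounds. Hrubeš (2020) related such programs to the nonnegative rank of a matrix shifted by an arbitrarily small $\varepsilon$. Recent work on the linear side includes Part (2026) and Sheshadri (2026); the latter treats circuits of linear programs whose bit length is charged. Monotone semidefinite programs are exponentially stronger than monotone circuits, because they express the theta function used by Tardos (1988). We know of no earlier superpolynomial lower bound for them, with unrestricted coefficients, for a function in NP.

**Results and organization of the paper.** Section 2 defines the class of reformulations. Section 3 reviews its known members and reduces the question to matrix factorization. Section 4 constructs the instances and states three results: the matrix bound (Theorem 1), the bound for DNeg (Theorem 2), and the bound for cliques (Corollary 1). Section 5 proves the matrix bound, and §6 concludes.

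The main new step is in §5.4. Fourier estimates carry a small additive error, which an even smaller margin defeats. We attach a cost to a hypothetical factorization and use those estimates to show that the cost is typically at most half of itself. The cost is therefore zero, and no margin is needed.

## 2. Definitions and Preliminaries

There are $n$ items. Item $i$ has a profit $p_i$, a weight $w_i$ and an interdiction cost $v_i$. The leader has budget $C_u$ and the follower has capacity $C_l$. All data are positive integers, and we allow $v_i>C_u$. For $x\in\{0,1\}^n$ put
$$F(x)=\max\{p^\top y:\ w^\top y\le C_l,\ y\le \mathbf 1-x,\ y\in\{0,1\}^n\}.$$
Problem DNeg is to minimize $F(x)$ subject to $v^\top x\le C_u$.

**Definition 1.** A *surrogate* of size $N$ with $q$ binary variables is a function
$$\Phi(x)=\operatorname{opt}\{\ell(x,z,\zeta):\ L(x,z,\zeta)\succeq0,\ z\text{ real},\ \zeta\in\{0,1\}^q\},\qquad x\in[0,1]^n,$$
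with values in the extended reals. Here opt is either inf or sup, $\ell$ is affine, and $L$ is an affine map to symmetric matrices of order $N$. Linear equations may be added free of charge. The surrogate is *monotone* if $x\le x'$ implies $\Phi(x)\ge\Phi(x')$.

A system of $N$ linear inequalities is the case of a diagonal $L$.

**Definition 2.** Fix $(p,w,C_l)$. A surrogate is *exact* if $\Phi=F$ on $\{0,1\}^n$. It is *faithful* if, for all $(v,C_u)$, every minimizer of $\Phi$ over $\{x\in\{0,1\}^n: v^\top x\le C_u\}$ is optimal for DNeg.

Exact surrogates are faithful, whereas a faithful surrogate may report wrong values. A surrogate may depend on the follower's data in any way.

A *psd factorization* of order $r$ of a matrix $(V_{ij})$ consists of positive semidefinite matrices $A_i,B_j$ of order $r$ with $V_{ij}=\operatorname{tr}(A_iB_j)$.

Expectations are uniform unless stated otherwise. We write $[k]=\{1,\dots,k\}$, $|u|$ for the Euclidean norm, and $\chi_S(b)=\prod_{i\in S}b_i$ for a sign vector $b$. We use three standard facts.

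- **(F1)** Every finite family of vectors contains a basis of its span in which all members have coordinates in $[-1,1]$. (Take a basis of maximum volume and apply Cramer's rule.)
- **(F2)** A polynomial $f$ of degree at most $j$ in independent uniform signs satisfies $\|f\|_t\le(t-1)^{j/2}\|f\|_2$ for $t\ge2$ (O'Donnell 2014, Theorem 9.21).
- **(F3)** Let $X_i$ be independent random matrices of order at most $r$, with $0\preceq X_i\preceq KI$ and $\sum_i\mathbb E X_i\succeq tI$. Then $\sum_iX_i\succeq(t/2)I$ except with probability at most $re^{-t/(8K)}$ (Tropp 2012).

## 3. On Single-Level Reformulations of DNeg

### 3.1. Known Surrogates

The models of Caprara et al. (2016) are monotone surrogates with $q=0$. Their relaxed follower in (UB) is of sup type. Its dual form (MIP¹) and the exponential model (BKP) are of inf type, and $x$ enters their $\ge$ constraints with nonnegative coefficients. The interdiction cuts of Fischetti et al. (2019) have the same sign pattern. Every linear or semidefinite relaxation of the follower's polytope, combined with $y\le\mathbf 1-x$, is also a monotone surrogate.

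Dynamic programming gives an exact monotone surrogate of size $O(nC_l)$: minimize $z_{n,C_l}$ subject to
$$z_{0,c}\ge0,\qquad z_{i,c}\ge z_{i-1,c},\qquad z_{i,c}\ge z_{i-1,c-w_i}+p_i(1-x_i)\quad(c\ge w_i).$$
Hard instances must therefore have large numbers.

Our two restrictions are needed in some form. With $q=n$, the follower's own problem is an exact surrogate of linear size. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, a polynomial-size circuit for $F$ translates gate by gate into a small exact linear surrogate, which need not be monotone. Removing monotonicity from our theorem would thus prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

### 3.2. From Surrogates to Factorizations

The next lemma is a variant of the factorization theorem of Gouveia et al. (2013) and Fiorini et al. (2015).

**Lemma 1.** *Let $G$ be the set of $\xi\in[0,1]^n$ for which a constraint system as in Definition 1 is feasible. Let $X,X'\subseteq\{0,1\}^n$ be nonempty. Suppose that $X\subseteq G$ and that $\xi^\top x'>0$ for all $\xi\in G$ and $x'\in X'$. Then for some $\varepsilon>0$ the matrix $(x^\top x'-\varepsilon)_{x\in X,x'\in X'}$ has a psd factorization of order at most $2^q(N+2n+2)^2$.*

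*Proof.* Fix a feasible $(z(x),\zeta(x))$ for each $x\in X$, and divide $X$ into classes according to $\zeta(x)$. Let $B(x)$ be block diagonal, with the block $L(x,z(x),\zeta(x))$, the entries $x_i$ and $1-x_i$, and one more nonnegative entry that makes the trace independent of $x$.

Take the constant function and the entries of $B(x)^{1/2}$, multiply each by each class indicator, and let $U$ be the span. Then $\dim U\le2^q(N+2n+2)^2$. The cone $\Sigma$ of sums of squares of functions in $U$ is closed, because no nonzero positive semidefinite Gram matrix in a basis of $U$ represents zero.

Fix $x'$ and put $f(x)=x^\top x'$, so that $f\in\Sigma$. We claim that $f-\varepsilon\in\Sigma$ for some $\varepsilon>0$. Otherwise, for each $\varepsilon>0$ there is a signed measure $\lambda_\varepsilon$ on $X$ that is nonnegative on $\Sigma$ and has $\lambda_\varepsilon(f)<\varepsilon\lambda_\varepsilon(1)$. Its restriction to some class has the same two properties, so assume that it lives on one class. Since $\lambda_\varepsilon(f)\ge0$, we may normalize to $\lambda_\varepsilon(1)=1$.

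The matrices $\lambda_\varepsilon(B)$ are positive semidefinite and have fixed trace. Along a sequence $\varepsilon\to0$, the class is constant and these matrices converge. The limit is an affine combination of the matrices $B(x)$ of that class. The same combination of the points $(x,z(x),\zeta(x))$ gives $\xi\in G$ with $\xi^\top x'=0$, a contradiction.

As $1\in\Sigma$, one $\varepsilon$ serves all $x'$. For a basis $\phi$ of $U$ we get $x^\top x'-\varepsilon=\operatorname{tr}(A_{x'}\phi(x)\phi(x)^\top)$ with $A_{x'}\succeq0$. □

The lemma gives no control over $\varepsilon$.

## 4. The Hard Instances

Let $d$ be a sufficiently large even integer, and put
$$D=d^2,\quad g=d+2,\quad k=d^{16},\quad s=8k,\quad h=k^{40},\quad m=k^{100}.$$
Asymptotic notation refers to $d\to\infty$. Our losses will be $k^{O(d)}$ and our gains $k^{-\Omega(D)}$. We do not optimize exponents.

### 4.1. A System of Parity Equations

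An *equation* is a triple $e\subseteq[k]$ with a sign. It asks that $\prod_{i\in e}\beta_i=\operatorname{sign}(e)$, where $\beta\in\{\pm1\}^k$. For a set $E$ of equations, $\partial E$ is the set of variables that occur an odd number of times in $E$.

**Lemma 2.** *There is a system $\mathcal E$ of $d^3k$ equations on distinct triples such that:*

1. *for every $\beta$ and every partition of $[k]$ into at most $g+1$ classes, some violated equation lies within one class;*
2. *$|\partial E|>|E|/2$ whenever $E\subseteq\mathcal E$ and $1\le|E|\le16D$.*

*Proof.* Choose triples and signs independently and uniformly. For a fixed partition and $\beta$, an equation is violated and lies within one class with probability at least $1/(3(g+1)^2)$, by convexity. So property 1 fails with probability at most
$$(2g+2)^k\exp\big(-d^3k/(3(g+1)^2)\big)=o(1).$$

Let $j\le16D$ and $i=\lfloor7j/4\rfloor$. The probability that some $j$ equations cover at most $i$ variables is at most
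$$\binom{d^3k}{j}\binom ki\Big(\frac ik\Big)^{3j}\le\big(O(d^3)(j/k)^{1/4}\big)^j=O(d^{-1/2})^j.$$
These bounds sum to $o(1)$. If $j$ equations cover more than $7j/4$ variables, then more than $j/2$ variables occur exactly once. The case $j=2$ shows that the triples are distinct. □

Let $P=[k]\times[s']$ with $s'\in\{1,s\}$; it holds $s'$ copies of each variable. A *copy* of an equation is obtained by choosing one copy of each of its variables. The following construction is due to Grigoriev (2001) and Schoenebeck (2008).

**Lemma 3.** *There is a function $\mu=\sum_{|S|\le2D}\hat\mu(S)\chi_S$ on $\{\pm1\}^P$, with $\hat\mu(\emptyset)=1$, $|\hat\mu(S)|\le1$ and $\|\mu\|_\infty\le k^{6D}$, such that:*

1. *$\mathbb E[\mu f^2]\ge0$ whenever $\deg f\le D$;*
2. *if $\psi$ is the violation indicator of a copy of an equation, then $\mu\psi$ has only monomials of degree at least $2D-2$.*

*Proof.* Call $T\subseteq[k]$ *derivable* if $|T|\le2D$ and $T=\partial E$ with $|E|\le16D$. By Lemma 2, $|E|\le4D$ and $E$ is unique. Give $T$ the product of the signs in $E$. If $T,T'$ are derivable and $|T\triangle T'|\le2D$, then $T\triangle T'$ is derivable and the signs multiply.

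For $S\subseteq P$ with $|S|\le2D$, let $\bar S$ be the set of variables with an odd number of copies in $S$. Let $\hat\mu(S)$ be the sign of $\bar S$ if $\bar S$ is derivable, and $0$ otherwise. Then $\|\mu\|_\infty\le(|P|+1)^{2D}\le k^{6D}$.

On sets of size at most $D$, the condition $\hat\mu(S\triangle S')\ne0$ is an equivalence relation. In the class of $S_0$ we have $\hat\mu(S\triangle S')=\hat\mu(S\triangle S_0)\hat\mu(S'\triangle S_0)$. The matrix $(\hat\mu(S\triangle S'))$ is therefore positive semidefinite, which is property 1.

If $e'$ is a copy of $e$ and $|S|\le2D-3$, then $\hat\mu(S\triangle e')=\operatorname{sign}(e)\hat\mu(S)$. Since $\psi=(1-\operatorname{sign}(e)\chi_{e'})/2$, this is property 2. □

### 4.2. Items, Zones and Scenarios

The items follow the pointer construction of Raz and McKenzie (1999), in the form used by Göös et al. (2018). The zones are an addition needed for §5.4.

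Consider $k$ disjoint *rows* of $m$ *points* each. A *transversal* $a$ contains one point from each row. For $T\subseteq[k]$, its part in the rows $T$ is $a_T$. A *main item* is a set of three points, one from each row of some equation of $\mathcal E$.

A *zone* $\sigma$ has, for each $(i,j)\in[k]\times[s]$, an ordered list of $h$ points of row $i$. All its points are distinct, and it gives each of them a sign. A *scenario* $\omega$ consists of an unordered set of $g$ pairwise disjoint zones and a background sign for every point. Let $\Omega$ be the set of scenarios.

A scenario divides the points into $g+1$ *parts*: its zones and the rest. Points in a zone carry the signs of that zone, and the others carry their background signs. The scenario *interdicts* a main item if the three points lie in one part and their signs violate the equation. Put
$$V(a,\omega)=\text{the number of main items contained in $a$ and interdicted by $\omega$}.$$
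By Lemma 2, $V(a,\omega)\ge1$ for all $a$ and $\omega$.

### 4.3. The Lower Bounds

**Theorem 1.** *For all sufficiently large even $d$ and every $\varepsilon>0$, the matrix $(V(a,\omega)-\varepsilon)$ has no psd factorization of order less than $2^{d/2}$.*

The threshold for $d$ does not depend on $\varepsilon$. The proof is in §5.

**Theorem 2.** *For infinitely many $n$ there are follower data with $n$ items, with $p=w$ and with encoding length polynomial in $n$, such that every faithful monotone surrogate with at most $n^{1/5000}$ binary variables has size greater than $2^{n^{1/5000}}$.*

*Proof.* Use the main items and one extra item $0$. Thus $n=d^3km^3+1\le d^{4832}$.

Number the points of each row from $1$ to $m$. Give each main item a code in base $nm+2$, with two kinds of digits.

- Each equation has a digit. It is $1$ for the items of that equation, and its target is $1$.
- For each two equations $e,e'$, taken in a fixed order, each $i\in e\cap e'$ has a digit. An item with point $j$ in row $i$ has the value $j$ if it belongs to $e$, and $m+1-j$ if it belongs to $e'$. The target is $m+1$.

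All other digit values are zero. Let $C$ be the number formed by the targets. No carries occur, so a set of main items has total code $C$ exactly when it is the set of main items of a transversal. Give each main item three times its code as weight and profit. Put $p_0=w_0=1$ and $C_l=3C+1$.

Let $x^\omega$ be the interdiction made by $\omega$. Let $x^0$ interdict only item $0$, and let $x^a$ interdict the main items not contained in $a$. Then
$$F(x^\omega)\le3C-2,\quad F(x^0)=3C,\quad F(x^a)=3C+1,\quad (\mathbf 1-x^a)^\top x^\omega=V(a,\omega).$$

Let $\Phi$ be faithful and monotone, and let $x$ be some $x^\omega$ or $x^a$. Give cost $1$ to the items of $x$, put $v_0=C_u=\sum_ix_i$, and give cost $C_u+1$ to all other items. The maximal feasible interdictions are $x$ and $x^0$, so one of them minimizes $\Phi$. By faithfulness, the one with larger $F$ does not. Hence
$$\Phi(x^\omega)<\tau<\Phi(x^a)\quad\text{for all }\omega,a,\qquad\text{where }\tau=\Phi(x^0).$$

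Suppose that $\Phi$ is of inf type, and add the constraint $\ell\le\tau$. Every $x^\omega$ is feasible. A feasible $\xi$ orthogonal to $\mathbf 1-x^a$ would satisfy $\xi\le x^a$, giving $\Phi(x^a)\le\tau$. So Lemma 1 applies.

Suppose that $\Phi$ is of sup type. Add $\ell\ge\tau$ and use the variables $\xi=\mathbf 1-x$. Every $\mathbf 1-x^a$ is feasible. A feasible $\xi$ orthogonal to $x^\omega$ would satisfy $x^\omega\le\mathbf 1-\xi$, giving $\Phi(x^\omega)\ge\tau$. Again Lemma 1 applies.

In both cases Theorem 1 gives $2^q(N+2n+3)^2\ge2^{d/2}$. The claim follows because $n^{1/5000}\le d^{0.97}$. □

**Corollary 1.** *For infinitely many $n$ there is a number $j$ with the following property. Let $G\subseteq[0,1]^{\binom n2}$ be upward closed, and suppose that its binary points are the graphs with a $j$-clique. Then every description of $G$ as the projection of a semidefinite system has order greater than $2^{n^{1/5000}}$.*

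*Proof.* Take the main items and one extra vertex as vertices, and let $j=|\mathcal E|+1$. Join two main items exactly when they belong to different equations and lie in a common transversal. Leave only the edges at the extra vertex variable. A $j$-clique exists exactly when the neighbors of that vertex include all main items of a transversal.

The resulting section of $G$ contains the incidence vector of the main items of each transversal. By upward closure it has no point orthogonal to any $x^\omega$. Apply Lemma 1 and Theorem 1. □

## 5. Proof of the Matrix Bound

Section 5.1 builds a functional that vanishes exactly on violated equations and is almost nonnegative on squares. Sections 5.2 and 5.3 define the cost of a hypothetical factorization. Section 5.4 shows that the cost is usually zero, and §5.5 shows that this is impossible.

### 5.1. An Almost Positive Functional

Let $P$ and $\mu$ be as in Lemma 3, and let $H\in\{h,m\}$. View $P\times[H]$ as $|P|$ lists of length $H$. A *selection* $Z\in[H]^P$ picks one entry from each list. For a sign vector $b$ on $P\times[H]$, let $b_Z\in\{\pm1\}^P$ be the selected signs.

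The first lemma plays the role of the degree reduction of Lee et al. (2015). We need a much smaller error than their estimate gives, so we prove it directly.

**Lemma 4.** *Let $A(Z)$ and $B(b)$ be positive semidefinite matrices of order $R\le k^D$, with $\operatorname{tr}A(Z)\le1$ and $B(b)\preceq I$. Then*
$$\mathbb E_{Z,b}\big[\mu(b_Z)\operatorname{tr}(A(Z)B(b))\big]\ge-k^{-12D}.$$

*Proof.* Put $W_0=P\times[H]$. For $j=1,\dots,k$, obtain $W_j$ from $W_{j-1}$ by deleting $H/(2k)$ random entries of each list. Choose $Z$ uniformly inside $W_k$. Given $W_0,\dots,W_j$, the selection $Z$ is uniform inside $W_j$.

Put $B_0=B$. Let $\bar B_j$ be the average of $B_{j-1}$ over the signs outside $W_j$, and set
$$Q_j=2^{j-1}\bar B_j,\qquad B_j=\bar B_j-Q_j^2.$$
Since $0\le t-t^2\le1/4$ on $[0,1]$, induction gives $0\preceq B_j\preceq4^{-j}I$ and $0\preceq Q_j\preceq I$. As $Z\subseteq W_j$ for all $j$,
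$$\mathbb E_b[\mu(b_Z)B]=\sum_{j=1}^k\mathbb E_b[\mu(b_Z)Q_j^2]+\mathbb E_b[\mu(b_Z)B_k].\tag{1}$$

Let $\tilde Q_j$ keep the Fourier terms $\chi_S$ of $Q_j$ with $|S\cap Z|\le D$. It is symmetric. Applying Lemma 3 with the signs outside $Z$ fixed gives $\mathbb E_b[\mu(b_Z)\tilde Q_j^2]\succeq0$.

Condition on $W_0,\dots,W_{j-1}$, which determine $B_{j-1}$. A set $S$ of size $t$ satisfies both $S\subseteq W_j$ and $|S\cap Z|>D$ with probability at most
$$e^{-t/(2k)}\,\frac{t^{D+1}}{(D+1)!}\Big(\frac2H\Big)^{D+1}\le\Big(\frac{4k}H\Big)^{D+1}\le k^{-38(D+1)}.$$
By Parseval's identity, in the Frobenius norm, $\mathbb E\|Q_j-\tilde Q_j\|^2\le Rk^{-38(D+1)}$. Both $Q_j$ and $\tilde Q_j$ have mean squared norm at most $R$. Cauchy–Schwarz gives $\mathbb E\|Q_j^2-\tilde Q_j^2\|\le2Rk^{-19(D+1)}$.

Pair (1) with $A(Z)$ and average. The result is at least
$$-k^{6D}\big(2kRk^{-19(D+1)}+4^{-k}\big)\ge-k^{-12D}.\qquad\square$$

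The dimension count in the next proof adapts the rank argument for monotone span programs of Robere et al. (2016) and Pitassi and Robere (2018).

**Proposition 1.** *Let $\mathcal A$ be a space of functions of $Z$ of dimension $R\le k^D$. Let $\theta$ be a $0$–$1$ function of $Z$ with $\mathbb E\theta\ge1/8$. For all but a $k^{-D}$ fraction of the vectors $b$, there is a linear functional $\lambda$ on the functions of $Z$ such that:*

- *(a) $\lambda(\theta)\ge1/16$ and $\lambda(1)\le2$;*
- *(b) $\lambda(f\,\psi(b_Z))=0$ for all $f\in\mathcal A$ and all violation indicators $\psi$ of copies of equations;*
- *(c) $\lambda(f^2)\ge-k^{-D}\|f\|_\infty^2$ for all $f\in\mathcal A$.*

*Proof.* We first study $\lambda_0(f)=\mathbb E_Z[\mu(b_Z)f(Z)]$ and then correct it.

*Normalization.* As a polynomial in $b$, $\mathbb E_Z[\theta\chi_S(b_Z)]$ has degree at most $|S|$ and $2$-norm at most $H^{-|S|/2}$. By (F2),
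$$\|\lambda_0(\theta)-\mathbb E\theta\|_k\le(1+\sqrt{k/H})^{|P|}-1\le k^{-16}.$$
So $|\lambda_0(\theta)-\mathbb E\theta|\le1/32$ except with probability $(32k^{-16})^k\le k^{-2D}$. The same holds with $1$ in place of $\theta$.

*Squares.* Apply (F1) to the point evaluations on $\mathcal A$. This gives a basis $\phi=(\phi_1,\dots,\phi_R)$ with $|\phi_i|\le1$, in which each $f$ has coefficients of absolute value at most $\|f\|_\infty$. Put $A(Z)=\phi(Z)\phi(Z)^\top/R$.

If $\lambda_0(A)$ has a negative least eigenvalue $-\nu(b)$, let $B(b)$ be the projection onto a corresponding eigenvector. Otherwise put $\nu(b)=0$ and $B(b)=0$. Lemma 4 gives $\mathbb E\nu\le k^{-12D}$. Except with probability $k^{-2D}$, we have $\nu\le k^{-10D}$, and then
$$\lambda_0(f^2)\ge-R^2\nu\|f\|_\infty^2\ge-k^{-8D}\|f\|_\infty^2\qquad(f\in\mathcal A).$$

*Correction.* Let $\mathcal W$ be spanned by the products of a function in $\mathcal A$ and a function of at most $|P|-2D+2$ coordinates of $Z$. Put $\chi^b(Z)=\chi_P(b_Z)$, and let $\pi^b$ be its orthogonal projection onto $\mathcal W$. Since $\mathbb E_b[\chi^b(Z)\chi^b(Z')]=\mathbf 1[Z=Z']$,
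$$\mathbb E_b\|\pi^b\|_2^2=\frac{\dim\mathcal W}{H^{|P|}}\le R\Big(\frac{|P|}H\Big)^{2D-2}\le k^{-60D}.$$
Thus $\|\pi^b\|_2\le k^{-29D}$ except with probability $k^{-2D}$. Define
$$\lambda(f)=\mathbb E_Z\big[(\chi^b-\pi^b)\,\chi^b\,\mu(b_Z)\,f\big].$$

By Lemma 3, $\chi_P\mu\psi$ has degree at most $|P|-2D+2$. Hence $\chi^b\mu(b_Z)\psi(b_Z)f\in\mathcal W$ for $f\in\mathcal A$, which proves (b). Finally, $|\lambda(f)-\lambda_0(f)|\le k^{-23D}\|f\|_\infty$ for every $f$. So (a) and (c) hold outside a set of probability at most $4k^{-2D}\le k^{-D}$. □

### 5.2. Reweighting the Scenarios

Suppose from now on that $V(a,\omega)-\varepsilon=\operatorname{tr}(A_aB_\omega)$ is a psd factorization of order less than $2^{d/2}$. Put $r=2^d$. Let $U$ be the space of functions on $\Omega$ spanned by $1$ and the entries of $B_\omega^{1/2}$, so that $\dim U\le r$.

List $\sqrt\varepsilon$ and the entries of $A_a^{1/2}B_\omega^{1/2}$, and pad with zeros. This gives $u_a\in U^r$ with
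$$|u_a(\omega)|^2=V(a,\omega),\qquad\text{and the first component of $u_a$ is }\sqrt\varepsilon.\tag{2}$$

A *label* $\alpha$ is a set of at most $d$ points in distinct rows. There are at most $\Lambda=(km+1)^d=k^{O(d)}$ labels. A scenario *spares* $\alpha$ if it interdicts no main item contained in $\alpha$.

Let $\Omega_\sigma$ be the set of scenarios that have $\sigma$ as a zone. Its cardinality does not depend on $\sigma$. Let $\Omega(\sigma,\alpha)$ consist of the scenarios in $\Omega_\sigma$ that spare $\alpha$. Put $K=100gr\Lambda$.

We now ensure that no function in $U$ is concentrated on very few scenarios of such a set. This is a simultaneous version of the reweighting of Cohen et al. (2015).

**Lemma 5.** *There is a function $\rho:\Omega\to[0,1]$, equal to $1$ on at least 99% of $\Omega$, such that for all $\sigma$, $\alpha$, $u\in U$ and $\omega\in\Omega(\sigma,\alpha)$,*
$$\rho(\omega)^2u(\omega)^2\le K\,G_{\sigma,\alpha}(u),\qquad\text{where}\quad G_{\sigma,\alpha}(u)=\frac1{|\Omega_\sigma|}\sum_{\omega'\in\Omega(\sigma,\alpha)}\rho(\omega')^2u(\omega')^2.$$

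*Proof.* Let $\phi(\omega)$ be the vector of values of a basis of $U$, and put $\kappa=K/|\Omega_\sigma|$. For $\delta>0$, define the *leverage* of $\omega$ in $\Omega(\sigma,\alpha)$ as
$$\rho(\omega)^2\,\phi(\omega)^\top\Big(\delta I+\sum_{\omega'\in\Omega(\sigma,\alpha)}\rho(\omega')^2\phi(\omega')\phi(\omega')^\top\Big)^{-1}\phi(\omega).$$
The functions $\rho:\Omega\to[0,1]$ with all leverages at most $\kappa$ form a compact set containing $0$. Choose one with the largest sum.

Raising $\rho(\omega)$ does not raise the leverage of any other scenario. So each $\omega$ with $\rho(\omega)<1$ has a leverage equal to $\kappa$. The leverages in one set sum to at most $r$, and there are $g|\Omega|/|\Omega_\sigma|$ zones. The number of such $\omega$ is therefore at most
$$\frac{r\Lambda g|\Omega|}{\kappa|\Omega_\sigma|}=\frac{|\Omega|}{100}.$$

For $u=c^\top\phi$, the leverage bound and Cauchy–Schwarz give $\rho(\omega)^2u(\omega)^2\le\kappa\delta|c|^2+KG_{\sigma,\alpha}(u)$. Let $\delta\to0$ along a sequence on which $\rho$ converges and the set $\{\rho=1\}$ is constant. □

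### 5.3. The Cost of a Local Decomposition

From now on, $T$ and $T'$ range over the subsets of $[k]$ of size at most $d$.

**Definition 3.** For a transversal $a$ and a zone $\sigma$, put
$$\operatorname{cost}(a,\sigma)=\min\Big\{\max_T\ \max_{\omega\in\Omega(\sigma,a_T)}\rho(\omega)|u_T(\omega)|\ :\ u_T\in U^r,\ \sum_Tu_T=u_a\Big\}.$$

A maximum over an empty set is $0$. The minimum is attained, because it is the minimum of a seminorm on a finite-dimensional affine space. Fix a minimizer $(u_{a,\sigma,T})_T$ for each pair $(a,\sigma)$.

Put $\eta=3k^{-D}$. Let $t(a)$ be the least $t\ge0$ such that
$$\Pr_\sigma\big[\sigma\text{ is disjoint from }a\text{ and }\operatorname{cost}(a,\sigma)>t\big]\le\eta.\tag{3}$$

### 5.4. Halving the Cost

**Proposition 2.** *Fewer than half of the transversals have $t(a)>0$.*

*Proof.* Suppose otherwise. We find a transversal $a$ with $t(a)>0$ for which (3) also holds with $t=t(a)/2$.

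*Step 1: A small set of tests.* A *context* is defined like a scenario, but with $g-1$ zones. Draw $M=kK$ contexts independently and uniformly, and call their zones *sampled*. Each context that is disjoint from a zone $\sigma$ forms with it a *test scenario* for $\sigma$.

Call $\sigma$ *well tested* if, for all labels $\alpha$ and all $u\in U^r$,
$$\max_{\omega\in\Omega(\sigma,\alpha)}\rho(\omega)|u(\omega)|\le2\sqrt K\max_{\substack{\omega\in\Omega(\sigma,\alpha)\\ \omega\text{ a test scenario for }\sigma}}\rho(\omega)|u(\omega)|.\tag{4}$$

Fix $\sigma$ and $\alpha$. A context meets $\sigma$ with probability at most $kg(sh)^2/m=o(1)$. If it does not, its test scenario $\omega$ is uniform in $\Omega_\sigma$. Associate with the context the quadratic form $\rho(\omega)^2u(\omega)^2$ on $U$ if $\omega$ exists and spares $\alpha$, and the zero form otherwise.

Each such form is at most $KG_{\sigma,\alpha}$ and has mean at least $G_{\sigma,\alpha}/2$. Apply (F3) modulo the kernel of $G_{\sigma,\alpha}$. The forms sum to at least $(M/4)G_{\sigma,\alpha}$, except with probability $re^{-k/16}$. Summing over the components of $u$ and using Lemma 5 then gives (4). So the expected fraction of zones that are not well tested is at most $\Lambda re^{-k/16}=o(k^{-D})$.

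Call $a$ *good* if $t(a)>0$ and $\operatorname{cost}(a,\sigma')\le t(a)$ for every sampled zone $\sigma'$ disjoint from $a$. By (3), a transversal with $t(a)>0$ fails to be good with probability at most $Mg\eta=o(1)$. We can therefore fix a sample for which at least a quarter of all transversals are good, and all but a $k^{-D}$ fraction of the zones are well tested.

*Step 2: Expressing $u_a$ through transversals that barely meet $a$.* Put $\hat u_a=u_a/t(a)$ for good $a$, and $\hat u_a=0$ otherwise. Choose $a$ uniformly. Then choose a uniform array $Z=(Z_{ij})$, $(i,j)\in[k]\times[s]$, of distinct points outside $a$, with $Z_{ij}$ in row $i$.

Let $\Gamma$ be the set of transversals inside $a\cup Z$. By (F1), choose a basis among the vectors $\hat u_{a'}$, $a'\in\Gamma$, by a rule that depends only on $\Gamma$. It has at most $r^2$ members, all belonging to good transversals. Call $(a,Z)$ a *success* if each of these transversals shares at most $d$ points with $a$.

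Given $\Gamma$, the transversal $a$ is uniform in $\Gamma$. So the failure probability is at most
$$r^2\binom k{d+1}(s+1)^{-(d+1)}\le4^d8^{-(d+1)}=o(1).$$
Fix a good $a$ whose conditional success probability is at least $1/2$, and let $\theta(Z)$ indicate success.

On success, $\hat u_a=\sum_{l=1}^{r^2}c_l\hat u_{a^l}$, where $|c_l|\le1$ and the $a^l$ are the basis transversals. We pad the sum with zero coefficients if necessary. Both $c_l$ and $a^l$ depend on $Z$; on failure put $a^l=a$. Define $\gamma_{l,T}(Z)=c_l/t(a^l)$ if $\theta(Z)=1$ and $a^l\cap a=a_T$, and $\gamma_{l,T}(Z)=0$ otherwise. For every $Z$,
$$\theta(Z)\,\frac{u_a}{t(a)}=\sum_{l,T}\gamma_{l,T}(Z)\,u_{a^l(Z)}.\tag{5}$$

*Step 3: Selecting $Z$ inside a zone.* Let $\sigma$ be a uniform zone disjoint from $a$. Let $\bar\theta$ be the mean of $\theta$ over all selections from its lists. We claim that $\bar\theta\ge1/8$ except with probability $k^{-D}$. We use the averaging argument of Hoeffding (1963).

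Let $Z^{(j)}$ consist of the $j$th entries of the lists. Given the earlier arrays, $Z^{(j)}$ is a uniform array conditioned to avoid them, an event of probability $1-o(1)$. It is therefore a success with conditional probability at least $0.49$. Hence $\mathbb E\exp(-\sum_j\theta(Z^{(j)}))\le e^{-0.3h}$.

Permuting the lists independently preserves the law of $\sigma$. The average of $\sum_j\theta(Z^{(j)})$ over these permutations is $h\bar\theta$. Jensen's inequality gives $\mathbb Ee^{-h\bar\theta}\le e^{-0.3h}$, and Markov's inequality proves the claim.

*Step 4: The new decomposition.* Fix lists with $\bar\theta\ge1/8$, and let $Z$ range over their selections. Let $\mathcal A_0$ be spanned by:

- the constant $1$;
- the functions $\gamma_{l,T}\,\mathbf 1[\alpha\subseteq a^l]$, for all $l$, $T$ and labels $\alpha$;
- the products of $\gamma_{l,T}\,\mathbf 1[\alpha\subseteq a^l]$ with the coordinates of $u_{a^l,\sigma',T'}$ in a fixed basis of $U^r$, for all sampled $\sigma'$ and all $T'$.

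Let $\mathcal A$ be spanned by the products of two functions in $\mathcal A_0$. Its dimension is $k^{O(d)}\le k^D$, and it does not depend on the signs $b$ of $\sigma$. For all but a $k^{-D}$ fraction of these signs, Proposition 1 with $s'=s$ and $H=h$ supplies a functional $\lambda$. Applying it coordinatewise, put
$$u'_T=\frac{t(a)}{\lambda(\theta)}\sum_l\lambda\big(\gamma_{l,T}\,u_{a^l}\big)\in U^r.$$
By (5), $\sum_Tu'_T=u_a$ exactly.

*Step 5: The new pieces are small on the tests.* Fix $T$, $l$ and a test scenario $\omega\in\Omega(\sigma,a_T)$ for $\sigma$. Write $\gamma=\gamma_{l,T}$.

The context of $\omega$ has $d+1$ zones, so one of them, $\sigma'$, is disjoint from $a_T$. Whenever $\gamma(Z)\ne0$, the good transversal $a^l(Z)$ consists of $a_T$ and points of $\sigma$. It is thus disjoint from $\sigma'$, and $\operatorname{cost}(a^l,\sigma')\le t(a^l)$.

Consider the $\mathbb R^r$-valued function of $Z$ given by
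$$f=\rho(\omega)\,\gamma\,u_{a^l}(\omega)=\sum_\alpha\rho(\omega)\,\gamma\,\mathbf 1[\alpha\subseteq a^l]\,u_{a^l,\sigma',\operatorname{rows}(\alpha)}(\omega).$$
Write $f=f'+f''$, where $f'$ collects the labels spared by $\omega$. All components of all terms lie in $\mathcal A_0$. By Definition 3 and $|c_l|\le1$, we have $|f'(Z)|\le\Lambda$ for every $Z$.

Suppose that $\gamma(Z)\ne0$ and that $a^l(Z)$ contains an item interdicted by $\omega$. That item lies in one part of $\omega$, and $a$ is disjoint from $\sigma$. So it lies wholly in $a_T$ or wholly in $\sigma$. The first case is excluded because $\omega$ spares $a_T$. In the second case its three lists specify a copy of an equation, and $b_Z$ violates this copy whenever $Z$ selects the item.

It follows that, for each label $\alpha$ not spared by $\omega$, the function $\gamma\,\mathbf 1[\alpha\subseteq a^l]$ is unchanged by multiplication with one fixed indicator $\psi(b_Z)$. Property (b) now gives
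$$\lambda(f'')=0,\qquad\lambda\big(\langle2f'+f'',f''\rangle\big)=0.$$
By (2),
$$|f|^2=\rho(\omega)^2\sum_{\alpha\text{ an interdicted item}}\big(\gamma\,\mathbf 1[\alpha\subseteq a^l]\big)^2,$$
so (b) also gives $\lambda(|f|^2)=0$. Since $|f'|^2=|f|^2-\langle2f'+f'',f''\rangle$, we conclude that
$$\lambda(f)=\lambda(f'),\qquad\lambda(|f'|^2)=0.$$

Put $\delta=k^{-D}$, and let $\varphi$ be one of the $r$ components of $f'/\Lambda$. Property (c) for the other components gives $\lambda(\varphi^2)\le r\delta$. Property (c) for $\sqrt\delta\pm\varphi$, together with (a), gives
$$2\sqrt\delta\,|\lambda(\varphi)|\le\delta\lambda(1)+\lambda(\varphi^2)+4\delta\le(r+6)\delta.$$
Thus $|\lambda(f)|\le k^{O(d)-D/2}$. Summing over $l$ and using $\lambda(\theta)\ge1/16$, we obtain
$$\rho(\omega)|u'_T(\omega)|\le k^{O(d)-D/2}\,t(a).$$

*Step 6: Conclusion.* If $\sigma$ is well tested, (4) extends this bound to all of $\Omega(\sigma,a_T)$ at the price of a factor $2\sqrt K=k^{O(d)}$. Since $D=d^2$, we get $\operatorname{cost}(a,\sigma)\le t(a)/2$.

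The zones excluded in Steps 1, 3 and 4 have total probability at most $3k^{-D}=\eta$. So (3) holds with $t=t(a)/2$. This contradicts the minimality of $t(a)>0$. □

### 5.5. Zero Cost Is Impossible

*Proof of Theorem 1.* Choose a scenario $\omega$, one of its zones $\sigma$, and a transversal $a$, all uniformly. By Proposition 2 and (3), the event
$$a\text{ is disjoint from all zones of }\omega,\quad\text{and}\quad\operatorname{cost}(a,\sigma)=0\tag{6}$$
has probability at least $1/2-\eta-kgsh/m\ge0.49$. It does not depend on the background signs.

For at least 40% of the choices of the zones and of $\sigma$, event (6) holds for at least an eighth of all $a$. By Lemma 5, for at least 98% of these choices, $\rho=1$ for at least half of the background sign vectors. Fix a choice with both properties, and let $\theta(a)$ indicate (6).

Let $u^1_{a,T}$ be the first component of $u_{a,\sigma,T}$. Let $\mathcal A$ be spanned by the coordinates, in a basis of $U$, of the functions
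$$a\longmapsto\theta(a)\,\mathbf 1[\alpha\subseteq a]\,u^1_{a,\operatorname{rows}(\alpha)}$$
for all labels $\alpha$. Its dimension is at most $r\Lambda\le k^D$.

Apply Proposition 1 with $s'=1$ and $H=m$. The lists are now the rows, the selections are the transversals, and $b$ is the background. There is a background for which $\lambda$ exists and the resulting scenario $\omega$ has $\rho(\omega)=1$.

If $\theta(a)=1$, zero cost means that $u^1_{a,T}(\omega)=0$ whenever $\omega$ spares $a_T$. By (2), for every $a$,
$$\sqrt\varepsilon\,\theta(a)=\sum_{\alpha\text{ not spared by }\omega}\theta(a)\,\mathbf 1[\alpha\subseteq a]\,u^1_{a,\operatorname{rows}(\alpha)}(\omega).$$
Each term lies in $\mathcal A$. Transversals with $\theta(a)=1$ avoid all zones, so each term vanishes unless $b_a$ violates one fixed equation. Property (b) gives $\sqrt\varepsilon\,\lambda(\theta)=0$. Since $\varepsilon>0$, this contradicts (a). □

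## 6. Conclusions

The continuous relaxation of the follower often leads to an optimal interdiction for DNeg. We have shown that no monotone linear or semidefinite program of polynomial size does so for all leader data, whatever its coefficients. An approach that starts from such a program must in general add something else, such as the enumeration of Caprara et al. (2016).

The result has limits. The exponent $1/5000$ says nothing about instances of practical size. We do not cover formulations tailored to one budget constraint of the leader, or formulations with unbounded integer variables. It would be interesting to treat these cases, and to decide whether the pseudopolynomial surrogate of §3.1 is optimal up to a polynomial among monotone semidefinite surrogates.

## References

Caprara A, Carvalho M, Lodi A, Woeginger GJ (2014) A study on the computational complexity of the bilevel knapsack problem. *SIAM J. Optim.* 24:823–838.

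Caprara A, Carvalho M, Lodi A, Woeginger GJ (2016) Bilevel knapsack with interdiction constraints. *INFORMS J. Comput.* 28:319–333.

Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. *Proc. ITCS 2015*.

DeNegre S (2011) Interdiction and discrete bilevel linear programming. Ph.D. thesis, Lehigh University.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). Preprint, arXiv:2612.35578.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62(2).

Fischetti M, Ljubić I, Monaci M, Sinnl M (2019) Interdiction games and monotonicity, with application to knapsack problems. *INFORMS J. Comput.* 31:390–410.

Göös M, Jain R, Watson T (2018) Extension complexity of independent set polytopes. *SIAM J. Comput.* 47:241–269.

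Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38:248–264.

Grigoriev D (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259:613–622.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30.

Hrubeš P (2020) On ε-sensitive monotone computations. *Comput. Complexity* 29.

Kothari PK, Meka R, Raghavendra P (2017) Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proc. STOC 2017*.

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC 2015*.

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

Oliveira M de O, Pudlák P (2019) Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory* 11(4).

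Part F (2026) Nonnegative rank bounds for the algebraic monotone calculus. Preprint, arXiv:2611.01055.

Pitassi T, Robere R (2018) Lifting Nullstellensatz to monotone span programs over any field. *Proc. STOC 2018*.

Pokutta S, Van Vyve M (2013) A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.* 41:347–350.

Raz R, McKenzie P (1999) Separation of the monotone NC hierarchy. *Combinatorica* 19:403–435.

Robere R, Pitassi T, Rossman B, Cook SA (2016) Exponential lower bounds for monotone span programs. *Proc. FOCS 2016*.

Schoenebeck G (2008) Linear level Lasserre lower bounds for certain k-CSPs. *Proc. FOCS 2008*.

Sheshadri K (2026) Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. Preprint, arXiv:2607.23471.

Tardos É (1988) The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8:141–142.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12:389–434.
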